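# Sharp Dimension Bound for Unilateral Payoff Control in Undiscounted Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-determinant (ZD) strategies allow one player of a repeated game to confine the payoffs to a hyperplane. We ask how small a set a player can enforce when few or no hyperplanes can be enforced. We consider finite $N$-player games with perfect monitoring and no discounting, and call a closed set enforceable if the player can make the realized average payoff vector approach it almost surely. If the enforceable linear relations have rank $r$, we prove that every enforceable set has Hausdorff dimension at least $\lceil (N-r)/2\rceil$, with strict inequality when $N-r\ge2$. The bound is best possible for all $N$ and $r$. Consequently, in nondegenerate games with two or three players, a ZD strategy exists if and only if some deterministic strategy enforces a set of dimension at most $N-1$. For every $N\ge4$, this equivalence fails on a nonempty open set of games.

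## 1. Introduction

Press and Dyson [1] showed that a player of the repeated prisoner's dilemma can impose a linear relation on the payoffs, whatever the opponent does. Their zero-determinant (ZD) strategies have since been carried over to multi-player games [2], general action spaces [3], and stochastic games [4]. For finite undiscounted games, Ueda [5] proved that a ZD strategy exists exactly when some nonzero affine combination of the payoffs is nonpositive under one action and nonnegative under another. He called the stage games with this property *ZD games*. Ueda and Fujita [6] obtained the analogous condition for mixed actions. Dimou and McAvoy [7] characterized the constraints that strategies with arbitrary memory can enforce in expectation. Ueda [8] recently studied enforcement by deterministic feedback.

These results decide whether the mean of a given function can be fixed. They do not say how much control remains when the condition fails. A player may still impose inequalities [9], but can the player remove a dimension from the set of long-run outcomes? For realized time averages, this is a question about Blackwell's approachability [10]. Approachable sets have a geometric characterization [11, 12], but we know of no earlier result relating their dimension to the existence of ZD strategies.

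In this paper, we determine this relation for finite games with perfect monitoring and no discounting. Let $r$ be the number of linearly independent linear relations that a player can enforce, possibly by different strategies. Every set that the player can enforce almost surely has Hausdorff dimension at least
$$\left\lceil \frac{N-r}{2}\right\rceil ,$$
and the inequality is strict if $N-r\ge2$ (Theorem 1). Explicit games come arbitrarily close to the bound (Theorem 2).

For nondegenerate games with two or three players, the condition of Ref. [5] is therefore necessary and sufficient for removing one dimension by a deterministic strategy of any memory. With four or more players it is no longer necessary. A player who cannot enforce any linear relation may still remove almost $\lfloor N/2\rfloor$ dimensions, by confining the payoffs to a fractal.

Section 2 defines enforceable sets and recalls their characterization. Section 3 proves the bound, constructs the examples, and derives the consequence for ZD games. Section 4 discusses the scope of the results.

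## 2. Preliminaries

There are $N\ge2$ players. Player $j$ has a finite action set $A_j$, and an action profile $\sigma=(\sigma_j,\sigma_{-j})$ yields the payoff vector $s(\sigma)=(s_1(\sigma),\dots,s_N(\sigma))\in\mathbb R^N$. We write $\Pi$ for the convex hull of the payoff vectors and put $R:=\max_\sigma|s(\sigma)|$. The function $s$ is extended linearly to mixed actions $p\in\Delta(A_j)$.

The stage game is repeated infinitely often, and all actions are observed. The realized average payoff is
$$\bar s_t:=\frac1t\sum_{\tau=1}^t s(\sigma^{(\tau)}).$$

We fix a player $j$ and treat two classes of strategies together. Let $X$ be either $A_j$ or $\Delta(A_j)$. An *$X$-strategy* assigns an element of $X$ to every history. Thus $X=A_j$ gives the deterministic strategies, and $X=\Delta(A_j)$ gives all behavior strategies.

**Definition 1.** A closed set $Z\subset\mathbb R^N$ is *$X$-enforceable* if player $j$ has an $X$-strategy such that $\operatorname{dist}(\bar s_t,Z)\to0$ almost surely against all strategies of the other players.

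Let $p_t\in X$ be the choice of player $j$ in round $t$. Put $g_t:=s(p_t,\sigma^{(t)}_{-j})$, and let $\bar g_t$ be the average of $g_1,\dots,g_t$. The vectors $s(\sigma^{(t)})-g_t$ are bounded martingale differences, so $\bar s_t-\bar g_t\to0$ almost surely.

We introduce
$$v(u):=\min_{p\in X}\max_{\sigma_{-j}}\langle u,s(p,\sigma_{-j})\rangle\qquad(u\in\mathbb R^N).$$
This function is positively homogeneous and $R$-Lipschitz. For $\alpha\ne0$, the hyperplane $\langle\alpha,y\rangle+\alpha_0=0$ is $X$-enforceable if and only if
$$v(\alpha)\le-\alpha_0,\qquad v(-\alpha)\le\alpha_0. \tag{1}$$
This fact is well known [6–8, 10]. If (1) holds, player $j$ keeps $\sum_{\tau\le t}(\langle\alpha,g_\tau\rangle+\alpha_0)$ bounded by switching between the two minimizers according to the sign of the sum. If (1) fails, the other players can keep all summands on one side of zero and bounded away from it.

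**Definition 2.** The *rank of the enforceable linear relations* is
$$r_X:=\dim E,\qquad E:=\operatorname{span}\{\alpha\in\mathbb R^N: v(\alpha)+v(-\alpha)\le0\}.$$

In particular, $r_X=0$ means that no hyperplane is $X$-enforceable.

A vector $u$ is a *proximal normal*, or simply a *normal*, of a compact set $K$ at $y\in K$ if, for some $C>0$,
$$\langle u,z-y\rangle\le C|z-y|^2\qquad(\forall z\in K).$$
Equivalently, $y$ is a nearest point of $K$ to $y+\rho u$ for small $\rho>0$. This property depends only on $K$ near $y$. If a function is $C^2$ near $y$ and has a local maximum on $K$ at $y$, then its gradient at $y$ is a normal.

The next lemma is essentially due to Blackwell [10], Hou [11], and Spinat [12]. We include a proof because Definition 1 requires no uniformity and also covers deterministic strategies.

**Lemma 1.** *A closed set $Z$ is $X$-enforceable if and only if it contains a nonempty compact set $K$ such that*
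$$v(u)\le\langle u,y\rangle\quad\text{for every } y\in K \text{ and every normal } u \text{ of } K \text{ at } y. \tag{2}$$
*In that case one can choose $K\subset\Pi$.*

*Proof.* (Sufficiency) Let $y_t$ be a nearest point of $K$ to $\bar g_t$, and put $u_t:=\bar g_t-y_t$. Player $j$ chooses $p_{t+1}$ attaining $v(u_t)$. By (2), $\langle u_t,g_{t+1}-y_t\rangle\le0$. Hence
$$(t+1)^2|u_{t+1}|^2\le|tu_t+g_{t+1}-y_t|^2\le t^2|u_t|^2+\text{const},$$
and $u_t\to0$.

(Necessity) Fix an $X$-strategy enforcing $Z$. Call $y\in\mathbb R^N$ *escapable* if there are a neighborhood $O$ of $y$ and numbers $c>0$, $t_0$ with the following property. After any history of length $t\ge t_0$ with $\bar s_t\in O$, the other players have a deterministic continuation under which, with probability at least $c$, some $\tau\ge t$ satisfies $\operatorname{dist}(\bar s_\tau,Z)\ge c$.

The escapable points form an open set. On a compact subset of it, $c$ and $t_0$ can be chosen uniformly. Points outside $Z$ are escapable, and points outside $\Pi$ are vacuously so. Thus the set $K$ of non-escapable points is a compact subset of $Z\cap\Pi$.

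Suppose $K$ is empty. Then one constant $c$ works on all of $\Pi$. After every sufficiently long history, the other players can reach distance $c$ from $Z$ before some finite deadline with probability at least $c/2$. By repeating such attempts, they succeed infinitely often almost surely. This contradicts enforcement, so $K\ne\emptyset$.

Suppose next that a unit normal $u$ at $y\in K$ has $v(u)-\langle u,y\rangle=2\beta>0$. For small $\rho$, the open ball $D$ with center $y+\rho u$ and radius $\rho$ misses $K$. Put
$$\Pi':=\{z\in\Pi:\langle u,z-y\rangle\ge\beta\}.$$
For small $\lambda\in(0,1)$, the compact set $y+\lambda(\Pi'-y)$ lies in $D$, because
$$|\lambda(z-y)-\rho u|^2\le\rho^2-2\lambda\rho\beta+4\lambda^2R^2\qquad(z\in\Pi').$$
Choose a compact neighborhood $D'\subset D$ of this set.

Starting at time $t$, the other players keep $\langle u,g_\tau\rangle\ge v(u)$ for the next $\lceil\lambda t/(1-\lambda)\rceil$ rounds. By Chebyshev's inequality, for large $t$ the average payoff of these rounds lies in $\Pi'$ with probability at least $1/2$. If $t$ is large and $\bar s_t$ is close to $y$, the new overall average then lies in $D'$. Since $D'$ is a compact set of escapable points, $y$ is escapable. This contradiction proves (2). $\Box$

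## 3. Results

### 3.1 Lower bound on the dimension of enforceable sets

We write $\dim_H$ for Hausdorff dimension.

**Theorem 1.** *Put $n:=N-r_X$. Every $X$-enforceable set $Z$ satisfies $\dim_HZ\ge\lceil n/2\rceil$. If $n\ge2$, there is $\varepsilon>0$, independent of $Z$, such that*
$$\dim_HZ\ge\lceil n/2\rceil+\varepsilon .$$

The absence of linear relations will imply that nearby normals of the set in Lemma 1, after a projection, are never nearly opposite. We first study sets with this property.

Let $B$ be the open unit ball of $\mathbb R^n$, and fix $\kappa\in(0,1]$. Let $\mathcal K$ be the family of compact sets $K\subset\overline B$ with $0\in K$ such that
$$|u+u'|\ge\kappa|u| \tag{3}$$
whenever $u$ and $u'$ are normals of $K$ at any two points of $K\cap B$, possibly equal. This family has two elementary properties.

(a) If $K\in\mathcal K$, $y\in K$, and the closed ball with center $y$ and radius $\rho$ lies in $\overline B$, then $\rho^{-1}(K-y)\cap\overline B\in\mathcal K$. This holds because normals are local.

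(b) $\mathcal K$ is compact in the Hausdorff metric. It suffices to show that it is closed. Let $K_i\to K$, and let $u$ be a normal of $K$ at $y\in B$. For small $\rho$, the point $y$ is the unique nearest point of $K$ to $y+\rho u$. Nearest points $y_i\in K_i$ therefore converge to $y$, and the normals $(y+\rho u-y_i)/\rho$ converge to $u$. Thus (3) passes to the limit.

The first step is a standard transversality argument from variational analysis [13].

**Lemma 2.** *Put $\mu:=\kappa/8$. If $K\in\mathcal K$ and $|\xi|<\mu$, then $\xi=z-z'$ for some $z,z'\in K$.*

*Proof.* Let $(z,z')$ minimize $|z-z'-\xi|+\mu(|z|^2+|z'|^2)$ on $K\times K$. Comparison with $(0,0)$ gives $z,z'\in B$. Suppose $z-z'\ne\xi$, and let $w$ be the unit vector along $z-z'-\xi$. Then $u=-w-2\mu z$ is a normal at $z$, and $u'=w-2\mu z'$ is a normal at $z'$. We have $|u+u'|\le\kappa/2$ and $|u|\ge3/4$, contrary to (3). $\Box$

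Lemma 2 explains the factor $1/2$ in Theorem 1: the differences of points of $K$ fill a ball. To obtain the rounding and the strict inequality, we need second-order information about the cone of normals.

We use the theorem on sums of Crandall, Ishii, and Lions [14, Theorem 3.2], applied to the zero function on a closed set $V\subset\mathbb R^n$. In this case it states the following.

> Suppose a $C^2$ function $\varphi$ on $\mathbb R^n\times\mathbb R^n$ attains its minimum over $V\times V$ at $(\hat u_1,\hat u_2)$, and let $A$ be its Hessian there. For every $\epsilon>0$, there are symmetric matrices $Y_1,Y_2$ with $\operatorname{diag}(Y_1,Y_2)\le A+\epsilon A^2$ and the following property. Each $(\hat u_i,Y_i)$ is a limit of pairs $(u,Y)$, with $u\in V$ and $Y$ symmetric, for which some $q\in\mathbb R^n$ satisfies
> $$\langle q,\xi\rangle+\tfrac12\langle Y\xi,\xi\rangle\ge-o(|\xi|^2)\qquad(\xi\to0,\ u+\xi\in V). \tag{4}$$

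The next lemma is modeled on Frankel's intersection theorem [15] and Słodkowski's addition theorem for $q$-plurisubharmonic functions [16]. The cone in it need not be convex.

**Lemma 3.** *Let $n\ge2$ and $k:=\lceil n/2\rceil$. Let $V\ne\{0\}$ be a closed cone in $\mathbb R^n$ with $V\cap(-V)=\{0\}$. Then there are $u_0\in V$, a $k$-dimensional subspace $W$, a vector $q\in W$, and $\delta\in(0,|u_0|)$ such that*
$$\omega\in W,\quad|\omega|=1,\quad u_0+\delta\omega\in V\quad\Longrightarrow\quad\langle q,\omega\rangle>0. \tag{5}$$

*Proof.* It suffices to find $q\in\mathbb R^n$ and then project it onto $W$. Let $c$ be the minimum of $\langle u,u'\rangle$ over unit vectors $u,u'\in V$, attained at $(\hat u_1,\hat u_2)$. By assumption, $c>-1$.

(i) $c>0$. The set $\{u\in V:\langle u,\hat u_1\rangle=1\}$ is nonempty and compact. Let $u_0$ be a point of maximal norm in it. Since $k\le n-1$, we can choose $W\subset\hat u_1^\perp$. Take $\delta=1/2$ and $q=-u_0$. The hypothesis of (5) gives $|u_0+\delta\omega|\le|u_0|$, and hence $\langle q,\omega\rangle\ge\delta/2$.

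(ii) $c\le0$. On $V\times V$,
$$\varphi(u,u'):=\langle u,u'\rangle-\frac c2\left(|u|^2+|u'|^2\right)\ge-\frac c2\left(|u|-|u'|\right)^2\ge0,$$
and $\varphi(\hat u_1,\hat u_2)=0$. The Hessian $A$ multiplies each vector $(\xi,-\xi)$ by $-(1+c)\in[-1,0)$. Thus $A+A^2/2$ is negative definite on the space of such vectors. The theorem on sums with $\epsilon=1/2$ gives $Y_1,Y_2$ such that $Y_1+Y_2$ is negative definite.

One of $Y_1,Y_2$ has at least $k$ negative eigenvalues. Otherwise each would be nonnegative on a subspace of dimension $n-k+1$, and these subspaces would intersect nontrivially because $2(n-k+1)>n$. So some $Y_i$ is negative definite on a $k$-dimensional subspace $W$.

Choose $(u_0,Y)$ satisfying (4) so close to $(\hat u_i,Y_i)$ that $u_0\ne0$ and $Y$ is negative definite on $W$. Substituting $\xi=\delta\omega$ into (4) proves (5) for all sufficiently small $\delta>0$. $\Box$

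A *packing* of $K\in\mathcal K$ is a finite family of pairwise disjoint closed balls that are contained in $B$ and centered in $K$. We denote their radii by $\rho_i$.

**Lemma 4.** *Let $n\ge2$, $k:=\lceil n/2\rceil$, and $K\in\mathcal K$. The sums $\sum_i\rho_i^k$ over packings of $K$ are unbounded.*

*Proof.* Suppose they are bounded. Since $k<n$, the set $K$ has empty interior. It therefore has a nonzero normal at a point of $B$, obtained by projecting onto $K$ a point outside $K$ close to $0$.

Let $V$ be the closure of the set of all normals of $K$ at points of $B$. By (3), Lemma 3 applies to $V$. Take $u_0,W,q,\delta$ from that lemma, and let $\pi$ be the orthogonal projection onto $W$. By compactness, there is $\beta>0$ such that every unit vector $\omega\in W$ satisfies
$$\operatorname{dist}(u_0+\delta\omega,V)\le2\beta\quad\Longrightarrow\quad\langle q,\omega\rangle\ge\beta. \tag{6}$$

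*Step 1: an auxiliary function.* Choose a normal $u$ at a point $y\in K\cap B$ with $|u-u_0|\le\beta$ and $|u|>\delta$. For large $C$, the function
$$f(z):=\langle u,z-y\rangle-C|z-y|^2$$
satisfies $f(z)\le-|z-y|^2$ on $K$. Define
$$\psi(a):=\max_{z\in K}\bigl\{f(z)-\delta|a-\pi(z-y)|\bigr\}\qquad(a\in W). \tag{7}$$
Then $\psi$ is $\delta$-Lipschitz and $-\delta|a|\le\psi(a)\le0$. Every maximizer in (7) satisfies $|z-y|^2\le\delta|a|$.

Choose $a_0>0$ so small that the closed ball $D$ with center $y$ and radius $\sqrt{\delta a_0}$ lies in $B$, and
$$|\nabla f-u|\le\min\{\beta,(|u|-\delta)/2\}\quad\text{on }D. \tag{8}$$

Let $F\subset D$ be the set of $z\in K$ such that $|\pi(z-y)|<a_0$ and $z$ is a maximizer in (7) for $a=\pi(z-y)$. For $z,z'\in F$, maximality gives $|f(z)-f(z')|\le\delta|z-z'|$. Together with (8), this yields
$$|\langle e,z-z'\rangle|\le\theta|z-z'|,\qquad e:=\frac u{|u|},\quad\theta:=\frac{|u|+\delta}{2|u|}<1. \tag{9}$$

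*Step 2: $\pi(F)$ is a null set in $W$.* Let $x\in F$, let $0<\rho<\operatorname{dist}(D,\partial B)/2$, and put $\ell:=\mu\rho/2$. By (a) and Lemma 2, there are two points of $K$ within distance $\rho$ of $x$ whose difference is $\ell e$.

Put $c:=(1-\theta)/5$. If both points were at distance less than $c\ell$ from $F$, then (9) would give $1-2c\le\theta(1+2c)$, which is false. Thus, with $c_1:=c\mu/2$, there is $x^*\in K$ such that
$$|x^*-x|\le\rho,\qquad\operatorname{dist}(x^*,F)\ge c_1\rho.$$

Suppose $\pi(F)$ has positive outer measure. A maximal $3\rho$-separated subset of $F$ then has at least $c_2\rho^{-k}$ points, with $c_2>0$ independent of $\rho$. The corresponding points $x^*$ are $\rho$-separated. The closed balls of radius $c_1\rho/3$ around them form a packing with
$$\sum_i\rho_i^k\ge c_2(c_1/3)^k.$$
All these balls lie in the layer $2c_1\rho/3\le\operatorname{dist}(\cdot,F)\le2\rho$. For a rapidly decreasing sequence of values of $\rho$, the layers are disjoint. Combining the packings gives unbounded sums, contrary to our supposition. Hence $\pi(F)$ is null.

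*Step 3: contradiction.* By Step 2 and Rademacher's theorem, almost every $a\in W$ with $|a|<a_0$ lies outside $\pi(F-y)$ and is a point of differentiability of $\psi$. For such $a$, take a maximizer $z$ in (7). Then $z\in D$ and $\pi(z-y)\ne a$. Let $\omega$ be the unit vector along $a-\pi(z-y)$.

The expression in braces in (7) is smooth near $(a,z)$. As a function of $a$, it touches $\psi$ from below, so $\nabla\psi(a)=-\delta\omega$. As a function of $z$, it is maximal on $K$, so $\nabla f(z)+\delta\omega\in V$. Since $|\nabla f(z)-u_0|\le2\beta$, Eq. (6) gives
$$\langle q,\nabla\psi(a)\rangle\le-\delta\beta\qquad\text{for almost every }|a|<a_0.$$
Mollifying $\psi$ and integrating along a segment, we obtain $\psi(-tq)\ge\psi(0)+t\delta\beta>0$ for small $t>0$. This contradicts $\psi\le0$. $\Box$

That non-flatness at all scales raises dimension is a familiar principle [17]. In the last step below, uniformity comes from compactness of a family closed under magnification, as in Furstenberg's work [18].

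*Proof of Theorem 1.* We may assume $n\ge1$. Take $K\subset Z\cap\Pi$ from Lemma 1, and let $K'$ be its orthogonal projection onto $E^\perp\cong\mathbb R^n$. Then $\dim_HZ\ge\dim_HK'$. A normal $u\in E^\perp$ of $K'$ at a point is also a normal of $K$ at every preimage of that point. Thus $K'$ satisfies (2) inside $E^\perp$. By the definition of $E$,
$$\gamma:=\min\{v(u)+v(-u):u\in E^\perp,\ |u|=1\}>0.$$

(i) $n=1$. If $K'$ were a single point or had a gap, there would be points $y\le y'$ of $K'$ with normals $+1$ at $y$ and $-1$ at $y'$. Equation (2) would give $\gamma\le y-y'\le0$. Hence $K'$ is an interval of positive length.

(ii) $n\ge2$. Let $u,u'$ be normals of $K'$ at $y,y'$. By the Lipschitz property of $v$ and (2),
$$
\begin{aligned}
\gamma|u|&\le v(u)+v(u')+R|u+u'|\\
&\le\langle u,y-y'\rangle+\langle u+u',y'\rangle+R|u+u'|\\
&\le|u|\,|y-y'|+2R|u+u'|.
\end{aligned}
$$
Thus (3) holds with $\kappa:=\gamma/(4R)\le1/2$ whenever $|y-y'|\le\gamma/2$. It follows that
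$$\frac4\gamma(K'-y)\cap\overline B\in\mathcal K\qquad(\forall y\in K'). \tag{10}$$

Put $k:=\lceil n/2\rceil$. By Lemma 4, each member of $\mathcal K$ has a packing with $\sum_i\rho_i^k>1$. Every sufficiently close member has a packing with the same radii, obtained by moving the centers slightly. By (b), finitely many lists of radii suffice for all of $\mathcal K$. Hence there are $d>k$ and $0<\rho_-\le\rho_+<1$, depending only on $n$ and $\kappa$, such that every member has a packing with
$$\rho_-\le\rho_i\le\rho_+,\qquad\sum_i\rho_i^d\ge1.$$

Start with any member of $\mathcal K$, choose such a packing, and repeat inside each ball using (a). Give $\overline B$ mass one, and divide the mass of each ball among its children in proportion to $\rho_i^d$. This defines a probability measure on the original set. Each constructed ball of radius $\rho$ has mass at most $\rho^d$.

For $0<\ell<1$, stop each branch at its first ball of radius at most $\ell$. The stopped balls are disjoint and have radii at least $\rho_-\ell$. By comparing volumes, at most $(3/\rho_-)^n$ of them meet any given ball of radius $\ell$. That ball therefore has mass at most $(3/\rho_-)^n\ell^d$.

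By the mass distribution principle, every member of $\mathcal K$ has Hausdorff dimension at least $d$. Equation (10) now proves the theorem with $\varepsilon=d-k$. $\Box$

### 3.2 Example

We next show that the bound cannot be raised for any $N$ and $r$. Call a game *nondegenerate* for player $j$ if, for every $\sigma_j$, the vectors $s(\sigma_j,\sigma_{-j})$ affinely span $\mathbb R^N$.

**Theorem 2.** *Let $N\ge2$, $0\le r\le N$, and $\varepsilon>0$. There is a finite $N$-player game, nondegenerate for player $1$, in which player $1$ has rank $r_X=r$ for both choices of $X$, and a deterministic strategy of player $1$ enforces a compact set $K$ with*
$$\dim_HK<\left\lceil\frac{N-r}2\right\rceil+\varepsilon.$$
*If $r=0$, these properties persist, with the same $K$, under all sufficiently small perturbations of the payoffs.*

*Proof.* A finite family of full-dimensional polytopes $C_i\subset\mathbb R^N$ defines a nondegenerate game as follows. Player 1 chooses an index $i$. Player 2 simultaneously chooses one vertex of each polytope. The payoff vector is the chosen vertex of $C_i$. The other players have arbitrary finite action sets and do not affect the payoffs.

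Write $h_C(u):=\max_{z\in C}\langle u,z\rangle$. Against a mixed action $p$, the maximum in the definition of $v$ is $\sum_ip_ih_{C_i}(u)$. Hence, for both choices of $X$,
$$v(u)=\min_ih_{C_i}(u). \tag{11}$$
We construct a planar family and then take products.

*Step 1: planar polytopes.* Fix an integer $m\ge2$ and an odd integer $L>8\pi m$. Put
$$e_i:=\bigl(\cos(2\pi i/L),\ \sin(2\pi i/L)\bigr)\qquad(1\le i\le L),$$
and let $K_0$ be the regular polygon with vertices $-e_i$. Choose $\eta\in(0,1)$ so small that the caps
$$\Gamma_i:=\{y\in K_0:\langle e_i,y\rangle\le-1+3\eta\}$$
are pairwise disjoint. Let $e_i^\perp$ be a unit vector orthogonal to $e_i$, and define
$$C_0:=(1-\eta)K_0,\qquad C_i:=\{y:-1\le\langle e_i,y\rangle\le-1+2\eta,\ |\langle e_i^\perp,y\rangle|\le M\}.$$

Since $L$ is odd, no two of the lines $\langle e_i,y\rangle=-1+\eta$ are parallel. For large $M$, any two of the rectangles therefore have intersecting interiors. Each rectangle also contains a vertex of $C_0$ in its interior. Thus $C_i\cap C_{i'}$ contains a disk for all $i,i'\in\{0,\dots,L\}$, and (11) gives
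$$v(u)+v(-u)>0\qquad(u\ne0). \tag{12}$$

*Step 2: a planar fractal.* Triangulate $K_0$ so finely that each triangle meets at most one cap. Call $e_i$ *available* for a triangle $T$ if $T\cap\Gamma_i=\emptyset$. For any triangle contained in one of the initial triangles, every unit vector is within distance $2\pi/L<1/(4m)$ of an available direction.

Let $T$ be such a triangle, of diameter at most $\ell$. Write $T=\{\lambda_1,\lambda_2,\lambda_3\ge0\}$, where each $\lambda_a$ is affine with unit gradient $\nu_a$. Choose $y_0\in T$ and available directions $\nu'_a$ with $|\nu'_a-\nu_a|<1/(4m)$. Put
$$\lambda'_a(y):=\lambda_a(y)+\langle\nu'_a-\nu_a,y-y_0\rangle-\frac{\ell}{4m}.$$
Then $\nabla\lambda'_a=\nu'_a$, and on $T$ we have
$$\lambda_a-\frac\ell{2m}<\lambda'_a<\lambda_a.$$
Remove from $T$ the *hole* $P:=\{y\in T:\lambda'_1,\lambda'_2,\lambda'_3>0\}$. It is open and convex, possibly empty, and its closure lies in the interior of $T$.

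The remainder is the union of the three convex polygons
$$T\cap\{\lambda'_a\le0\}\cap\bigcap_{b<a}\{\lambda'_b\ge0\}\qquad(a=1,2,3),$$
which have disjoint interiors. Each lies in an $\ell\times\ell/(2m)$ rectangle. Parallel cuts divide it into $2m$ pieces, each of diameter at most $\ell/m$ and with at most eight sides. Hence $T\setminus P$ is a union of at most $36m$ triangles with disjoint interiors and diameters at most $\ell/m$. Pieces with empty interior can be discarded, because $T\setminus P$ is the closure of its interior.

Repeat this operation in every new triangle, and let $K_*$ be $K_0$ with all holes removed. The holes are pairwise disjoint, and $K_*$ is compact and contains $\partial K_0$. After $t$ generations, $K_*$ is covered by $O((36m)^t)$ sets of diameter $O(m^{-t})$. Its upper box dimension is therefore at most
$$1+\frac{\log36}{\log m}. \tag{13}$$

*Step 3: normals of $K_*$.* Let $u$ be a unit normal at $y\in K_*$. A small open ball with center $y+\rho u$ and radius $\rho$ misses $K_*$. Since the ball is connected, it lies either outside $K_0$ or in a single hole.

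In the first case, $\langle u,y\rangle=h_{K_0}(u)\ge1/2$. Hence $h_{C_0}(u)\le\langle u,y\rangle-\eta/2$.

In the second case, $y$ is on the boundary of the hole of some triangle $T$. Some $\lambda'_a$ vanishes at $y$ and is positive on the ball, so $u=\nu'_a$. Thus $u=e_i$ for a direction available for $T$, and
$$h_{C_i}(u)=-1+2\eta\le\langle u,y\rangle-\eta.$$

By homogeneity, every normal $u$ at $y\in K_*$ satisfies
$$v(u)\le\langle u,y\rangle-\frac\eta2|u|. \tag{14}$$

*Step 4: products.* Write $N-r=2b+b'$ with $b'\in\{0,1\}$, and split $\mathbb R^N$ into the following factors.

| Number of factors | Space | Polytopes | Target set |
|---|---|---|---|
| $b$ | $\mathbb R^2$ | $C_0,\dots,C_L$ | $K_*$ |
| $b'$ | $\mathbb R$ | $[-1,1]$ | $[-2,2]$ |
| $r$ | $\mathbb R$ | $[-1,0]$ and $[0,1]$ | $\{0\}$ |

Factors of the first two kinds satisfy (12) and (14). For the third kind, $v$ is identically zero, and (2) holds.

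Use the game defined by all products of one polytope from each factor, and let $K$ be the product of the target sets. By (11), $v$ is the sum of the corresponding functions of the factors. Hence $v(u)+v(-u)\le0$ exactly when $u$ is supported on the last $r$ coordinates, and $r_X=r$.

Each component of a normal of $K$ is a normal of the corresponding target set. Thus $K$ satisfies (2), and Lemma 1 gives a deterministic strategy enforcing it. Since covering numbers multiply, (13) yields
$$\dim_HK\le b+b'+b\,\frac{\log36}{\log m}.$$
Here $b+b'=\lceil(N-r)/2\rceil$, so a large $m$ gives the required bound.

Finally, if $r=0$, the product itself satisfies (12) and (14). Changing each payoff vector by at most $\eta'$ changes $v(u)$ by at most $\eta'|u|$. For small $\eta'$, both (12) and (2) remain true, and so does nondegeneracy. $\Box$

### 3.3 Relation to ZD games

Theorem 1 of Ref. [5] states that player $j$ has a ZD strategy if and only if there are a function $\langle\alpha,s\rangle+\alpha_0$, not identically zero, and two different actions $\overline\sigma_j,\underline\sigma_j$ such that
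$$\langle\alpha,s(\overline\sigma_j,\sigma_{-j})\rangle+\alpha_0\le0\le\langle\alpha,s(\underline\sigma_j,\sigma_{-j})\rangle+\alpha_0\qquad(\forall\sigma_{-j}). \tag{15}$$
We can now compare this condition with one that mentions neither linearity nor memory.

**Theorem 3.** *Consider games that are nondegenerate for player $j$.*

1. *If a deterministic strategy of player $j$ enforces a closed set of Hausdorff dimension at most $\lceil N/2\rceil$, then player $j$ has a ZD strategy. The number $\lceil N/2\rceil$ cannot be replaced by any larger number.*
2. *For $N=2$ and $N=3$, player $j$ has a ZD strategy if and only if some deterministic strategy of player $j$ enforces a closed set of Hausdorff dimension at most $N-1$.*
3. *For every $N\ge4$ and suitable action sets, the equivalence in statement 2 fails on a nonempty open set of games.*

*Proof.* For $X=A_j$, condition (1) says that (15) holds for some pair of actions. In a nondegenerate game with $\alpha\ne0$, the function $\langle\alpha,s\rangle+\alpha_0$ cannot vanish identically under any action of player $j$. The two actions are then necessarily different. Conversely, a nonzero function satisfying (15) must have $\alpha\ne0$. Thus a ZD strategy exists if and only if $r_{A_j}\ge1$.

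Statement 1 follows from Theorems 1 and 2 with rank zero. Statement 2 follows because a hyperplane has dimension $N-1$, and $\lceil N/2\rceil=N-1$ for $N=2,3$. For $N\ge4$ we have $\lceil N/2\rceil\le N-2$, so Theorem 2 gives statement 3. $\Box$

The irregularity of the sets in Theorem 2 is essential. If a closed $d$-dimensional $C^2$ submanifold is enforceable, take $K$ inside it as in Lemma 1. The whole normal space of the manifold at a point of $K$ consists of normals of $K$, and (2) gives $r_X\ge N-d$.

Moreover, if $r_X=0$, no equation $\Phi(y)=0$ with $\Phi$ a nonzero real-analytic function on $\mathbb R^N$ is enforceable. Otherwise, take $K\subset\{\Phi=0\}\cap\Pi$ from Lemma 1. Let $l$ be the largest integer such that all derivatives of $\Phi$ of order at most $l$ vanish on $K$. Some derivative $\Phi_1$ of order $l$ vanishes on $K$ and has nonzero gradient at a point $y\in K$. Near $y$, it is strictly monotone in the direction $\nabla\Phi_1(y)$. However, (10), (a), and Lemma 2 give two distinct points of $K$, arbitrarily close to $y$, whose difference has this direction. This is a contradiction.

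## 4. Concluding Remarks

We have determined the possible dimensions of enforceable sets in terms of the rank of the enforceable linear relations. A closed superset of an enforceable set is enforceable. Hence, by Theorems 1 and 2, the dimensions that occur among all finite $N$-player games of rank $r$ form the interval $[N-r,N]$ if $N-r\le1$, and the interval $(\lceil(N-r)/2\rceil,N]$ otherwise. For nondegenerate games and deterministic strategies, four is the smallest number of players for which a whole dimension can be removed without the existence of a ZD strategy.

The results concern realized time averages. Opponents who randomize between different plays can move the *expected* payoff into the convex hull of the enforced set, so there is no conflict with the convexity of expected payoff regions noted in Ref. [7]. The strategy of Lemma 1 also uses the running average of the whole history, and approaching nonconvex sets is in general impossible with bounded recall [19].

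Our examples use more actions as their dimension approaches the bound. The best bound for fixed numbers of actions remains open. It would also be interesting to know how many linear relations a low-dimensional enforceable set allows a *single* strategy to enforce simultaneously.
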